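# Sharing Gradient Work in Decentralized Continuous DR-Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of an average of $n$ monotone, $L$-smooth, DR-submodular functions held by the nodes of a network, over a convex set of radius $R$. To reach $(1-1/e)\mathrm{OPT}-\epsilon$, gradient tracking evaluates $O(1/\epsilon)$ gradients at every node. We show that this work can be shared. Let $\kappa=LR^2/\epsilon$.

With no further condition on the objectives, $n+\tilde O(\kappa+B/\epsilon)$ gradient evaluations suffice in the whole network. Here $B$ is at most the largest partial derivative times the $\ell_1$ radius of the feasible set. If some maximizer keeps a constant relative distance from the upper faces of the domain, then $\tilde O(n+n^{1/3}\kappa^{2/3})$ evaluations suffice, which is optimal up to logarithms for $n\ge\kappa$.

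Under the same margin condition, suppose each local objective is an expectation of monotone smooth DR-submodular functions. Then the sample complexity is $\tilde\Theta(\kappa+B_*/\epsilon)$, where $B_*$ is the analogue of $B$ at the maximizer. All guarantees hold in expectation. The algorithms communicate over a spanning tree and use mirror steps.

## 1 Introduction

Continuous DR-submodular functions model diminishing returns in budget allocation, recommendation and experimental design. When the data are spread over a network, node $i$ can access only its own function $F_i$, and the nodes must cooperate to solve

$$\max_{x\in\mathcal C}\;F(x)=\frac1n\sum_{i=1}^nF_i(x).$$

We call a random point $\hat x\in\mathcal C$ an *$\epsilon$-solution* if $\mathbb E F(\hat x)\ge(1-1/e)\mathrm{OPT}-\epsilon$.

Xie et al. (2019) gave two gradient tracking methods for this problem. DeGTFW uses $O(1/\epsilon)$ communication rounds and $O(1/\epsilon)$ exact gradients per node. DeSGTFW uses $\tilde O(1/\epsilon)$ rounds and $\tilde O(1/\epsilon^3)$ stochastic gradients per node. Later work reduced the last bound to $O(1/\epsilon^2)$.

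Querying only a few nodes at a time saves work, but it introduces sampling noise. We show that the inequalities behind the ratio $1-1/e$ contain enough slack to pay for this noise. Our contributions, for monotone smooth DR-submodular $F_i$, are as follows.

- **Exact gradients.** Under the assumptions that Xie et al. place on the objectives, $n+\tilde O(\kappa+B/\epsilon)$ evaluations suffice in total (Theorem 1). For bounded $B$, the product $n/\epsilon$ becomes the sum $n+1/\epsilon$.
- **Exact gradients with a margin.** Suppose $(1+\eta)x^*$ lies in the domain for some maximizer $x^*$ and constant $\eta>0$. Then each node evaluates $\tilde O(1+(\kappa/n)^{2/3})$ gradients in expectation, with no term in $B$ (Theorem 2). This is optimal up to logarithms when $n\ge\kappa$.
- **Stochastic gradients with a margin.** Suppose also that each sampled function is monotone, smooth and DR-submodular. Then $\tilde O(\kappa+B_*/\epsilon)$ samples suffice in total, and this is optimal up to logarithms (Theorem 3 and Proposition 1).

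**Table 1.** Costs of an $\epsilon$-solution. Only $n$ and $\epsilon$ are displayed. The parameters $B,B_*,\eta$ are held fixed, and network factors are omitted from the round counts.

| Method | Oracle | Total gradients | Rounds | Additional conditions |
|---|---|---|---|---|
| DeGTFW | exact | $O(n/\epsilon)$ | $O(1/\epsilon)$ | none |
| Theorem 1 | exact | $n+\tilde O(1/\epsilon)$ | $\tilde O(1/\epsilon)$ | none |
| Theorem 2 | exact | $\tilde O(n+n^{1/3}\epsilon^{-2/3})$ | $\tilde O(\min\{\epsilon^{-1},n^{1/3}\epsilon^{-2/3}\})$ | margin |
| DeSGTFW | stochastic | $\tilde O(n/\epsilon^3)$ | $\tilde O(1/\epsilon)$ | bounded variance |
| Theorem 3 | stochastic | $\tilde O(1/\epsilon)$ | $\tilde O(1/\epsilon)$ | margin; monotone smooth DR samples |

Unlike DeGTFW, our methods are randomized. They also use a spanning tree and solve a separable concave maximization over the constraint set at each step, so they are not projection-free.

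## 2 Related Work

**Continuous submodular maximization.** Continuous greedy attains the ratio $1-1/e$ (Calinescu et al., 2011; Bian et al., 2017). So does ascent on a non-oblivious potential (Filmus and Ward, 2014; Zhang et al., 2022), whose exponential weights we use.

Variance reduction gives $O(1/\epsilon^2)$ stochastic gradients (Hassani et al., 2019; Lian et al., 2024). Hassani et al. also prove a matching lower bound, for a class that is not restricted by our Assumptions 3 and 4 with bounded $B_*$. For finite sums, the usual accounting for SPIDER (Fang et al., 2018) along the greedy path gives $O(n+\sqrt n/\epsilon)$ evaluations.

**Decentralized methods.** Mokhtari et al. (2018) introduced the problem. Following Xie et al. (2019), Gao et al. (2021) obtained sample complexity $O(1/\epsilon^2)$. The online methods of Zhang et al. (2023), Wan et al. (2026) and Lu et al. (2026) have regret bounds of order $\sqrt T$ or larger, which convert to at best order $1/\epsilon^2$ samples.

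**Borrowed tools.** Our learner combines optimistic regularized leader updates (Rakhlin and Sridharan, 2013), the logarithmic correction of Prod (Cesa-Bianchi et al., 2007), and adaptive coordinate scales (Duchi et al., 2011; Chen et al., 2021). The gradient table is that of SAGA (Defazio et al., 2014). Lemma 3 applies the self-bounding property of nonnegative smooth functions (see Srebro et al., 2010). Lemma 4 is motivated by the fact that a linear summand need not lose the factor $1-1/e$ (Sviridenko et al., 2017).

## 3 Notation and Preliminaries

Let $\mathcal X=[0,u]\subset\mathbb R^d$. Vector inequalities, the minimum $\wedge$, the maximum $\vee$, and the parts $w^\pm=(\pm w)\vee0$ are coordinatewise. The vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere.

Call a differentiable $f:\mathcal X\to\mathbb R_+$ *admissible* if $\nabla f$ is $L$-Lipschitz, $\|\nabla f\|\le G$, and $0\le\nabla f(z')\le\nabla f(z)$ whenever $z\le z'$. The last condition says that $f$ is monotone and DR-submodular. It implies, for all $z,z'\in\mathcal X$,

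$$f(z')\le f(z\vee z')\le f(z)+\langle\nabla f(z),(z'-z)^+\rangle\le f(z)+\langle\nabla f(z),z'\rangle.\tag{1}$$

**Assumption 1.** The network is connected and undirected, with diameter $\Delta$. In one round, neighbors may exchange $O(d)$ numbers. A rooted breadth-first spanning tree is fixed in advance.

**Assumption 2.** Each $F_i$ is admissible. The set $\mathcal C\subset\mathcal X$ is nonempty, compact and convex, and $\|x\|\le R$ on $\mathcal C$.

Theorems 2 and 3 also use a margin condition.

**Assumption 3.** For a known $\eta\in(0,1]$, some maximizer $x^*$ satisfies $(1+\eta)x^*\in\mathcal X$.

This holds with $\eta=1$ whenever the objectives are admissible on a box containing $2\mathcal C$. An example is the budget allocation objective $1-e^{-\langle a,x\rangle}$ with $a\ge0$. It fails for a multilinear extension whose maximizers all have a coordinate equal to one.

Only Theorem 3 uses the next condition.

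**Assumption 4.** Each $F_i$ is the expectation of a random admissible function $f$. Node $i$ can draw independent samples and query each at three points. Almost surely $\nabla f(x^*)\le\bar r$ for a fixed vector $\bar r$, and a bound $B_*\ge\langle\bar r,x^*\rangle$ is known.

We write $y=x^*$ and $\alpha=1-1/e$. We assume $\kappa=LR^2/\epsilon\ge1$, increasing $L$ if necessary. The algorithms work in the compact convex set

$$\mathcal K=\{x\ge0:\ x\le c\text{ for some }c\in\mathcal C\}.$$

At the end, the root replaces its output by a dominating point of $\mathcal C$ and broadcasts it. This cannot decrease $F$.

Set

$$\Lambda=\Big\lceil C_0\log\frac{2d(\kappa+GR/\epsilon)}{\eta}\Big\rceil,\qquad \nu=Re^{-\Lambda},\qquad \phi(v)=(v+\nu)\log(1+v/\nu)-v.$$

Here $C_0$ is a large absolute constant, and $\eta=1$ in Theorem 1. The notation $\tilde O$ hides powers of $\Lambda$. On $[0,R]$ we have $0\le\phi(v)\le2\Lambda v$.

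The root runs the algorithms, and each gradient request costs $O(\Delta)$ rounds. This compares with gossip as follows. If the graph supports a symmetric doubly stochastic matrix $W$ with second largest eigenvalue modulus $\beta<1$, then $\Delta=O(\log(2n)/\sqrt{1-\beta})$. Indeed, a Chebyshev polynomial in $W$ of that degree is within $1/(2n)$ of $\mathbf 1\mathbf 1^\top/n$ in operator norm, so all its entries are positive.

## 4 Algorithms

Given hints $M_t$, corrections $\zeta_t$ and regularizers $\psi_t$, all three methods use the update

$$v_t\in\arg\max_{v\in\mathcal K}\Big\langle\sum_{l<t}(M_l+\zeta_l)+M_t,\,v\Big\rangle-\psi_t(v).\tag{2}$$

### 4.1 Exact Gradients

Define

$$q_j=\max_i\partial_jF_i(0),\qquad B=\max_{x\in\mathcal C}\langle q,x\rangle.$$

Coordinates with $q_j=0$ affect no objective and are deleted. For $x\in\mathcal K$, put

$$h_j=\frac{x_j}{Lx_j+q_j},\qquad\|\xi\|_x^2=\sum_jh_j\xi_j^2.$$

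Our estimator measures how far $e^s\nabla f(sx)$ moves from its initial value. It then bends the ray from $0$ to $x$ to gain from that deviation.

**Shift$(f,x)$.** Write $\xi(s)=e^s\nabla f(sx)-\nabla f(0)$.

1. Draw $U,s$ independently and uniformly from $[0,1]$, and set $\sigma=1-e^{-\Lambda U}$.
2. Set $w_j=-(1-\sigma)h_j\xi_j(\sigma)/4$.
3. Let $z(s)=(sx+w)^+$ if $s\le\sigma$, and $z(s)=sx$ otherwise.
4. Return $\zeta=e^s\nabla f(z(s))-\nabla f(0)$.

**Algorithm 1.** Every node evaluates $\nabla F_i(0)$, and the root collects $\nabla F(0)$ and $q$. For $t=1,\dots,T$, apply (2) with

$$M_t=\nabla F(0),\qquad\psi_t(v)=48\Lambda\Big(\frac L2\|v\|^2+\sum_jq_j\phi(v_j)\Big).$$

Then draw a uniform node $i$ and set $\zeta_t=\text{Shift}(F_i,v_t)$. Output a uniformly chosen $v_t$.

### 4.2 Exact Gradients with a Margin

The second estimator adds a bonus on coordinates whose derivative is nearly constant along the ray.

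**Plateau$(f,x)$.**

1. Compute $g^{\rm in}=\nabla f(x/5)$ and $g^{\rm out}=\nabla f(4x/5)$.
2. Set $S=\{j:g_j^{\rm out}\ge\frac45g_j^{\rm in}\}$, $w=x_S/5$ and $b=g^{\rm out}_S/40$.
3. Let $z(s)=sx-w$ for $s\in[2/5,4/5]$, and $z(s)=sx$ otherwise.
4. Draw $s$ uniformly from $[0,1]$ and return $p=e^{s-1}\nabla f(z(s))+b$.

**Adaptive learner.** In round $t$, the learner receives a hint $M_t$ and a vector $\rho_t\ge0$. It plays $v_t$ according to (2), and then observes a vector $\xi_t\ge-\rho_t$. It uses $\psi_t(v)=\sum_ja_{t,j}\phi(v_j)$, where, coordinatewise,

$$a_t=\max\Big\{2\rho_t,\ a_{t-1}+\frac{\min\{|\xi_{t-1}|,a_{t-1}\}^2}{8\Lambda a_{t-1}}\Big\},\qquad\zeta_t=a_t\log\Big(1+\frac{\xi_t}{a_t}\Big).$$

Initially $\xi_0=0$ and $a_{0,j}=\epsilon e^{-\Lambda}/R$.

**Algorithm 2.** The parameter is an integer $P\ge1$. Put $\theta=P^{-1/2}$, $N=\min\{n,\lceil\kappa\rceil\}$ and $T=\Lambda NP$.

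Divide the nodes into $N$ groups of size at most $\lceil n/N\rceil$. Let $f_i$ be $N/n$ times the sum of the objectives in group $i$, so that $F=\frac1N\sum_if_i$.

Let $s_k=2^{k-1-\Lambda}$ for $k=1,\dots,\Lambda$. Divide each block $[s_k,2s_k]$ into $NP$ equal intervals. Start a path at $x(s_1)=0$. At the start of block $k$, set $D_i=\nabla f_i(x(s_k))$ for every $i$. For each interval $I$, in order, run two rounds of one common adaptive learner.

- *Path round.* Put $\omega=\int_Ie^{s-1}ds$. Supply $M=\frac\omega N\sum_iD_i$ and $\rho=\omega\max_iD_i$, and receive $v$. Extend the path across $I$ with velocity $v$. Draw a uniform $i$ and an independent $s\in I$ with density $e^{s-1}/\omega$. Supply $\xi=\omega(\nabla f_i(x(s))-D_i)$, and set $D_i=\nabla f_i(x(s))$.
- *Ray round.* Supply $M=\rho=0$, and receive $v'$. Draw a fresh uniform $i$, and supply $\xi=(\theta/T)\,\text{Plateau}(f_i,v')$.

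With probability $1/(1+\theta)$, output $x(1)$. Otherwise output a uniformly chosen ray iterate $v'$.

The path is nondecreasing and stays in $\mathcal K$. Hence $-\rho\le\xi\le0$ in every path round.

### 4.3 Stochastic Gradients with a Margin

**Algorithm 3.** Run $T$ ray rounds with $\theta=1$ and no path rounds. In each round, apply Plateau to a fresh sample drawn at a uniform node. Output a uniformly chosen iterate.

## 5 Convergence Analysis

All proofs appear in Appendix A.

### 5.1 Exact Gradients

We begin with the standard bound for (2). Write $D_\psi$ for the Bregman divergence of $\psi$.

**Lemma 1.** *If $0\le\psi_1\le\dots\le\psi_T$ are convex and differentiable on $\mathcal K$, then*

$$\sum_t\langle M_t+\zeta_t,y-v_t\rangle\le\psi_T(y)+\sum_t\sup_{v\in\mathcal K}\big\{\langle\zeta_t,v-v_t\rangle-D_{\psi_t}(v,v_t)\big\}.$$

The last sum is the cost of noise. The next lemma supplies a negative term that cancels it.

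**Lemma 2.** *Let $f$ be admissible with $\nabla f(0)\le q$, let $x\in\mathcal K$, and let $\zeta=\mathrm{Shift}(f,x)$. All queries lie in $[0,x]$, we have $|\zeta|\le2q$, and*

$$(e-1)f(y)-ef(x)\le\mathbb E\langle\nabla f(0)+\zeta,y-x\rangle-\frac{\mathbb E\|\zeta\|_x^2}{24\Lambda}+e^{-\Lambda}\langle q,x\rangle.$$

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 with $T=\lceil96\Lambda^2(LR^2+B)/\epsilon\rceil$ gives every node an $\epsilon$-solution. It uses $n+2T$ gradient evaluations in total and $O(\Delta T)$ rounds.*

Since $q_j^2\le\sum_i(\partial_jF_i(0))^2$, we always have

$$B\le\min\Big\{\|q\|_\infty\max_{x\in\mathcal C}\|x\|_1,\ \sqrt n\,GR\Big\}.$$

For multilinear extensions with marginal values at most one, over a matroid polytope of rank $k$, this gives $B\le k=R^2$.

### 5.2 Exact Gradients with a Margin

For $a\ge0$ and $t\in\mathbb R$, define

$$m_j(a)=\min\{a^2/L,\ y_ja\},\qquad H_j(t)=\max_{-\eta y_j\le c\le y_j}\big(ct-Lc^2/2\big).$$

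Inequality (1) has slack whenever $\nabla f(z)$ differs from $\nabla f(y)$ on the support of $y$.

**Lemma 3.** *Under Assumption 3, every admissible $f$ and every $z\in\mathcal X$ satisfy*

$$f(z)+\langle\nabla f(z),y\rangle-f(y)\ge\sum_jH_j\big(\partial_jf(z)-\partial_jf(y)\big).$$

*Moreover, $H_j(t)\ge\frac\eta2m_j(|t|)$ and $H_j(t)\ge y_jt-Ly_j^2/2$.*

Where the two gradients nearly agree, the plateau bonus provides the slack.

**Lemma 4.** *Suppose Assumption 3 holds. Let $f$ be admissible, $r=\nabla f(y)$, $\tau\ge2(r+Ly)$, $x\in\mathcal K$ and $p=\mathrm{Plateau}(f,x)$. With $c_0=1/30000$,*

$$\alpha f(y)-f(x)\le\mathbb E\big[\langle p\wedge\tau,y\rangle-\langle p,x\rangle\big]-c_0\eta\sum_j\big[\mathbb E\,m_j(p_j\wedge\tau_j)+m_j(r_j)\big].$$

The adaptive learner competes with truncated rewards without knowing the truncation level.

**Lemma 5.** *For every vector $0\le\tau\le e^{3\Lambda}a_0/4$, the adaptive learner satisfies*

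$$\begin{aligned}&\sum_t\big[\langle M_t+\xi_t\wedge\tau,y\rangle-\langle M_t+\xi_t,v_t\rangle\big]\\&\quad\le50\Lambda^2\sum_jy_j\Big[a_{0,j}+\max_t\rho_{t,j}+\tau_j+\Big(\sum_t(\xi_{t,j}\wedge\tau_j)^2\Big)^{1/2}\Big]+\nu\sum_t\|\xi_t\|_1.\end{aligned}$$

**Theorem 2.** *Under Assumptions 1–3, run Algorithm 2 with*

$$P=\Big\lceil C_1\Lambda^4\Big(\eta^{-2}+\big(\kappa/(\eta N)\big)^{2/3}\Big)\Big\rceil,$$

*where $C_1$ is a large absolute constant. Every node obtains an $\epsilon$-solution after $O(\Delta\Lambda NP)$ rounds. The total number of gradient evaluations is*

$$\tilde O\big(n/\eta^2+n^{1/3}(\kappa/\eta)^{2/3}\big),$$

*and the expected load is the same at all nodes. For constant $\eta$, the number of rounds is $\tilde O(\Delta\min\{\kappa,n^{1/3}\kappa^{2/3}\})$.*

If every $F_i$ is an average of $m$ admissible functions, we may treat these as virtual nodes. Theorems 1 and 2 then count single-sample gradients, with $nm$ in place of $n$.

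### 5.3 Stochastic Gradients and Lower Bounds

**Theorem 3.** *Under Assumptions 1–4, run Algorithm 3 with*

$$T=\Big\lceil C_1\Lambda^4\,\frac{LR^2+B_*}{\eta\epsilon}\Big\rceil.$$

*Every node obtains an $\epsilon$-solution. The network uses $T$ samples, $3T$ gradient evaluations and $O(\Delta T)$ rounds.*

**Proposition 1.** *Let $d=10$ and $\eta=1$, and leave $G$ unrestricted. Under Assumptions 1–3, any randomized algorithm needs more than $n/5$ gradient evaluations in the worst case to return an $\epsilon$-solution. With sample access as in Assumption 4 and $LR^2+B_*\ge20\epsilon$, it needs $\Omega((LR^2+B_*)/\epsilon)$ samples.*

## 6 Conclusion

The slack in the $1-1/e$ analysis can absorb the noise of sampling nodes or data. For bounded $B$, this replaces $n/\epsilon$ gradient evaluations by $n+\tilde O(1/\epsilon)$. Under a constant margin, it gives nearly optimal bounds for networks with $n\ge\kappa$ and for monotone smooth DR-submodular samples. We have not shown that the exponent $2/3$ is optimal for $n<\kappa$, or that the margin in Theorems 2 and 3 is necessary.

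## A Proofs

Below, $C$ denotes an absolute constant that may change between occurrences and does not depend on $C_1$. A term is *negligible* if it is at most $C\Lambda^22^{-\Lambda}d(GR+\epsilon)$. We choose $C_0$ so that the negligible terms in each proof sum to at most $\epsilon/2$.

Direct maximization gives, for $a>0$ and $x\ge0$,

$$\sup_{v>-\nu}\{\zeta(v-x)-aD_\phi(v,x)\}=a(x+\nu)\big(e^{\zeta/a}-1-\zeta/a\big).\tag{3}$$

The function $m_j$ is nondecreasing and satisfies

$$m_j(ca)\le c^2m_j(a)\quad(c\ge1),\qquad y_j^2a^2=m_j(a)\max\{Ly_j^2,\,y_ja\}.\tag{4}$$

### A.1 Proof of Lemma 1

*Proof.* Put $S_t=\sum_{l\le t}(M_l+\zeta_l)$, $V_t=\max_{v\in\mathcal K}\{\langle S_t,v\rangle-\psi_t(v)\}$ and $V_0=0$. First-order optimality of $v_t$ and monotonicity of the regularizers give, for every $v\in\mathcal K$,

$$\langle S_{t-1}+M_t,v\rangle-\psi_t(v)\le V_{t-1}+\langle M_t,v_t\rangle-D_{\psi_t}(v,v_t).$$

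Add $\langle\zeta_t,v\rangle$ and maximize over $v$ to obtain

$$V_t-V_{t-1}\le\langle M_t+\zeta_t,v_t\rangle+\sup_{v\in\mathcal K}\{\langle\zeta_t,v-v_t\rangle-D_{\psi_t}(v,v_t)\}.$$

Sum over $t$ and use $V_T\ge\langle S_T,y\rangle-\psi_T(y)$. ∎

### A.2 Proof of Lemma 2

*Proof.* We have $-q\le\xi(s)\le(e^s-1)q\le2sq$ and $h_j\le\min\{1/L,x_j/q_j\}$. Hence

$$-\sigma x/2\le w\le(1-\sigma)x/4.$$

It follows that $0\le z(s)\le x$, $z(0)=w^+$ and $z(\sigma)=\sigma x+w$. Also $-q\le\zeta\le(e-1)q$. Coordinates with $x_j=0$ have $w_j=0$ and are omitted from the quotients below.

Fix $\sigma$. Integrating (1) against $e^s$ gives

$$(e-1)f(y)\le\Big\langle\int_0^1e^s\nabla f(z(s))\,ds,\ y-x\Big\rangle+J,\tag{5}$$

where $J=\int_0^1e^s[f(z(s))+\langle\nabla f(z(s)),x\rangle]\,ds$.

On $[0,\sigma]$, coordinate $j$ is stationary until time $t_j=w_j^-/x_j\le\sigma/2$ and then has velocity $x_j$. On $(\sigma,1]$, the velocity is $x$. Integrating the derivative of $e^sf(z(s))$ on the two intervals yields

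$$J=ef(x)+e^\sigma[f(\sigma x+w)-f(\sigma x)]-f(w^+)+\sum_j\int_0^{t_j}e^s\,\partial_jf(z(s))\,x_j\,ds.$$

Since $e^t-1\le t+t^2$ on $[0,1]$, the last sum is at most $\langle\nabla f(0),w^-\rangle+\sum_jq_jw_j^2/x_j$. Apply smoothness at $\sigma x$ and at $0$, and use $f(0)\ge0$ and $(e+1)/2\le2$. This gives

$$\begin{aligned}J&\le ef(x)+\langle\xi(\sigma),w\rangle+2L\|w\|^2+\sum_jq_jw_j^2/x_j\\&\le ef(x)+\langle\xi(\sigma),w\rangle+2\sum_jw_j^2/h_j\\&\le ef(x)-\tfrac18(1-\sigma)\|\xi(\sigma)\|_x^2.\end{aligned}\tag{6}$$

The density of $\sigma$ is $1/(\Lambda(1-\sigma))$ on $[0,1-e^{-\Lambda}]$. Therefore

$$A:=\mathbb E\big[(1-\sigma)\|\xi(\sigma)\|_x^2\big]=\frac1\Lambda\int_0^{1-e^{-\Lambda}}\|\xi(s)\|_x^2\,ds.$$

It remains to compare $A$ with the noise. Since $\|z(s)-sx\|\le\|w\|$ and $h_j\le1/L$,

$$\|\zeta-\xi(s)\|_x^2\le e^2L\|w\|^2\le\tfrac12(1-\sigma)\|\xi(\sigma)\|_x^2.$$

Moreover, $\|\xi(s)\|_x^2\le4\langle q,x\rangle$ for every $s$. Thus

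$$\mathbb E\|\zeta\|_x^2\le2\big(\Lambda A+4e^{-\Lambda}\langle q,x\rangle\big)+A\le3\Lambda A+8e^{-\Lambda}\langle q,x\rangle.$$

Take expectations in (5) and (6), and substitute the resulting lower bound on $A$. ∎

### A.3 Proof of Theorem 1

*Proof.* Put $k=48\Lambda$. We bound the supremum in Lemma 1 one coordinate at a time, with $x=v_t$.

Keeping only the quadratic part of the divergence gives the bound $\zeta_j^2/(2kL)$. Keeping only the entropic part gives $(x_j+\nu)\zeta_j^2/(kq_j)$, by (3) and $|\zeta_j|\le kq_j$. Since $\min\{1/L,x_j/q_j\}\le2h_j$ and $|\zeta_j|\le2q_j$, the supremum is at most

$$\frac{\|\zeta_t\|_{v_t}^2}{24\Lambda}+\nu\|q\|_1.$$

Apply Lemma 2 conditionally on the past, and average over the sampled node. The mean of $\nabla F_i(0)$ is $M_t$. When we sum over $t$ and use Lemma 1, the squared norms cancel, leaving

$$(e-1)\mathrm{OPT}-\frac eT\sum_t\mathbb EF(v_t)\le\frac{\psi_T(y)}T+2Re^{-\Lambda}\|q\|_1.$$

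The last term is negligible because $\|q\|_1\le dG$. Also

$$\psi_T(y)\le48\Lambda(LR^2/2+2\Lambda B)\le T\epsilon.$$

Dividing by $e$ proves the guarantee. After initialization, each iteration uses two gradients and one exchange with the root. ∎

### A.4 Proof of Lemma 3

*Proof.* By (1), the $L$-smooth function

$$\Psi(z')=f(z)+\langle\nabla f(z),z'\rangle-f(z')$$

is nonnegative on $\mathcal X$. If $-\eta y\le c\le y$, then $y-c\in\mathcal X$, and so

$$0\le\Psi(y-c)\le\Psi(y)-\langle\nabla f(z)-\nabla f(y),c\rangle+\tfrac L2\|c\|^2.$$

Optimizing each coordinate of $c$ proves the first claim. For the two bounds on $H_j$, take respectively $c=\operatorname{sign}(t)\min\{|t|/L,\eta y_j\}$ and $c=y_j$. ∎

### A.5 Proof of Lemma 4

*Proof.* The path $z$ has velocity $x$ on each of its three pieces. Hence

$$\begin{aligned}\int_0^1e^{s-1}[f(z(s))+\langle\nabla f(z(s)),x\rangle]\,ds={}&f(x)-f(0)/e\\&+e^{-3/5}[f(2x/5)-f(2x/5-w)]\\&-e^{-1/5}[f(4x/5)-f(4x/5-w)].\end{aligned}$$

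Since $2x/5-w\ge x/5$, the first bracket on the right is at most $\langle g^{\rm in},w\rangle\le\frac54\langle g^{\rm out},w\rangle$. The second is at least $\langle g^{\rm out},w\rangle$. As $e^{-1/5}-\frac54e^{-3/5}>\frac18$, the integral is at most $f(x)-\langle b,x\rangle$.

Write $g(s)=\nabla f(z(s))$. Integrating Lemma 3 against $e^{s-1}$ now gives

$$\alpha f(y)-f(x)\le\mathbb E\langle p,y-x\rangle-\sum_j\mathbb E\Gamma_j,\qquad\Gamma_j=e^{s-1}H_j(g_j(s)-r_j)+b_jy_j.\tag{7}$$

Fix a coordinate and drop its index. Put

$$\Gamma'=\Gamma-y(p-\tau)^+,\qquad Z=\min\{m(|g(s)-r|)+yb,\ y\tau\}.$$

The last inequality of Lemma 3 gives $\Gamma\ge yp-yr-Ly^2/2\ge y(p-\tau/2)$. Thus $\Gamma'\ge y\tau/2$ when $p>\tau$, and $\Gamma'=\Gamma$ otherwise. Using also $H(t)\ge\frac\eta2m(|t|)$, we obtain

$$\Gamma'\ge\frac\eta{2e}Z.\tag{8}$$

Next we show that $m(r)\le500\,\mathbb EZ$. Note that $m(r)\le y\tau$, and consider three cases.

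- If $g^{\rm in}\ge1.1r$, then $g(s)-r\ge r/10$ on $[0,1/5]$. There $Z\ge m(r)/100$ by (4).
- If $g^{\rm out}\le0.9r$, the same bound on $Z$ holds on $(4/5,1]$.
- Otherwise $g^{\rm out}>0.9r\ge\frac45g^{\rm in}$, so the coordinate belongs to $S$. Then $yb\ge m(r)/50$, and $Z\ge m(r)/50$ for every $s$.

Finally, $p\le r+|g(s)-r|+b$. Combining (4) with $m(b)\le yb$ and $m(p\wedge\tau)\le y\tau$ gives $m(p\wedge\tau)\le9(m(r)+Z)$. Consequently

$$\mathbb E\,m(p\wedge\tau)+m(r)\le5009\,\mathbb EZ.$$

Since $2e\cdot5009<30000$, the lemma follows from (7) and (8). ∎

### A.6 Proof of Lemma 5

*Proof.* Since $\xi_t\ge-a_t/2$, we have, coordinatewise,

$$0\le\xi_t-\zeta_t\le\min\{\xi_t^2/a_t,\ |\xi_t|\}.$$

By (3), the supremum in Lemma 1 is at most $\sum_j(v_{t,j}+\nu)(\xi_{t,j}-\zeta_{t,j})$. If $T'$ is the last round, it follows that

$$\sum_t[\langle M_t+\zeta_t,y\rangle-\langle M_t+\xi_t,v_t\rangle]\le2\Lambda\langle a_{T'},y\rangle+\nu\sum_t\|\xi_t\|_1.$$

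Fix a coordinate. Put $\gamma=1/(8\Lambda)$ and $k_t=\min\{|\xi_t|,a_t\}$. The update gives

$$a_{T'}\le a_0+2\max_t\rho_t+\gamma\sum_tk_t^2/a_t.$$

It therefore suffices to bound the sum of

$$e_t=\xi_t\wedge\tau-\zeta_t+k_t^2/(4a_t).$$

When $\xi_t\ge0$, we have $\zeta_t\ge k_t/2$, so $e_t\le\tau-k_t/4$. We divide the rounds into three classes.

1. If $\min\{\xi_t,a_t\}\ge4\tau$, then $e_t\le0$.
2. If $\xi_t>a_t$ and $a_t<4\tau$, then $e_t\le\tau$ and $a_{t+1}\ge(1+\gamma)a_t$. Since $4\tau\le e^{3\Lambda}a_0$, there are at most $1+3\Lambda/\log(1+\gamma)\le49\Lambda^2$ such rounds.
3. In every remaining round, $|\xi_t|\le a_t$ and $\xi_t<4\tau$. Hence $e_t\le\frac54\xi_t^2/a_t$, $|\xi_t|\le4|\xi_t\wedge\tau|$, and $a_{t+1}^2\ge a_t^2+2\gamma\xi_t^2$.

Let $\Sigma_t$ be the sum of $\xi_l^2$ over rounds $l\le t$ of the third class. In such a round, $a_t^2\ge2\gamma\Sigma_{t-1}$ and $a_t^2\ge\xi_t^2$, so $a_t^2\ge\gamma\Sigma_t$. Using $\xi_t^2/\sqrt{\Sigma_t}\le2(\sqrt{\Sigma_t}-\sqrt{\Sigma_{t-1}})$ when $\xi_t\neq0$, the third class contributes at most

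$$\tfrac52\sqrt{\Sigma_{T'}/\gamma}\le10\sqrt{8\Lambda}\,\Big(\sum_t(\xi_t\wedge\tau)^2\Big)^{1/2}.$$

Multiply these bounds by $y_j$ and sum over the coordinates. ∎

### A.7 Proof of Theorem 2

*Proof.* The group functions are admissible with constants $2L$ and $2G$. We rename these constants $L$ and $G$, which affects only absolute factors. Define

$$r_{ij}=\partial_jf_i(y),\qquad\mu_j=\frac1N\sum_im_j(r_{ij}),\qquad\tau_j=2\big(\max_ir_{ij}+Ly_j\big).$$

Apply Lemma 5 with threshold $\theta\tau/T$, which is allowed by the choice of $\Lambda$. Split its left side into the sums $\mathcal R_{\rm path}$ and $\mathcal R_{\rm ray}$ over the two kinds of rounds. The terms involving $a_0$ and $\nu$ are negligible, since $\|y\|_1\le\sqrt dR$ and $\sum_t\|\xi_t\|\le3G$.

*Step 1: the approximation inequalities.* Path rounds have $\xi\le0$, so truncation does not change them. Given the past, the mean of $M+\xi$ in such a round is $\int_Ie^{s-1}\nabla F(x(s))\,ds$. Put

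$$E_j=\frac1N\sum_i\int_{s_1}^1m_j\big(|\partial_jf_i(x(s))-r_{ij}|\big)\,ds.$$

Integrate Lemma 3 along the path against $e^{s-1}$, and subtract the identity

$$\int_{s_1}^1e^{s-1}\big[F(x(s))+\langle\nabla F(x(s)),\dot x(s)\rangle\big]ds=F(x(1))-e^{s_1-1}F(0).$$

Since $e^{s_1-1}\le1/e+s_1$ and $0\le\mathrm{OPT}-F(0)\le GR$, we obtain

$$\alpha\,\mathrm{OPT}-\mathbb EF(x(1))\le s_1GR+\mathbb E\mathcal R_{\rm path}-\frac\eta{2e}\sum_j\mathbb EE_j.\tag{9}$$

The term $s_1GR$ is negligible.

Index the ray rounds by $t=1,\dots,T$. Let $p_t$ be their Plateau outputs, and put $Q_j=\frac1T\sum_tm_j(p_{t,j}\wedge\tau_j)$. Lemma 4 gives

$$\theta\Big(\alpha\,\mathrm{OPT}-\frac1T\sum_t\mathbb EF(v_t')\Big)\le\mathbb E\mathcal R_{\rm ray}-c_0\eta\theta\sum_j(\mathbb EQ_j+\mu_j).\tag{10}$$

We now split the square root in Lemma 5 between the two kinds of rounds. The negative terms in (9) and (10) will absorb most of each part.

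*Step 2: the cost of ray rounds.* By (4), $y_j^2a^2\le y_j\tau_jm_j(a)$ for $0\le a\le\tau_j$. In coordinate $j$, the threshold term and the ray part of the square root therefore contribute at most

$$50\Lambda^2\theta\Big(\frac{y_j\tau_j}T+\sqrt{\frac{y_j\tau_jQ_j}T}\Big)\le c_0\eta\theta Q_j+\frac{C\Lambda^4\theta\,y_j\tau_j}{\eta T}.\tag{11}$$

Since $y_ja\le Ly_j^2+m_j(a)$, we have $y_j\tau_j\le4Ly_j^2+2N\mu_j$. Recall that $T\ge NP$ and $P\ge C_1\Lambda^4/\eta^2$. For large $C_1$, the last term of (11) is thus at most

$$\frac{c_0\eta\theta}2\mu_j+\frac{C\Lambda^4\theta Ly_j^2}{\eta NP}.\tag{12}$$

*Step 3: the cost of path rounds.* Write $D_{ij}^k=\partial_jf_i(x(s_k))$. During block $k$, table entry $(i,j)$ decreases from $D_{ij}^k$ and stays nonnegative. The squares of its decrements therefore sum to at most $(D_{ij}^k)^2$. Also $\omega\le s_k/(NP)$ in that block. Hence the term $\max_t\rho_{t,j}$ and the path part of the square root together contribute at most

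$$\frac{100\Lambda^2}{NP}\sum_ks_k\,y_j\Big(\sum_i(D_{ij}^k)^2\Big)^{1/2}.\tag{13}$$

Summed over $j$, the term $k=1$ is at most $100\Lambda^2s_1GR$, which is negligible.

For $k\ge2$, put $A_{kj}=\frac1N\sum_im_j(D_{ij}^k)$ and $Y_j=\sum_{k\ge2}s_kA_{kj}$. If $y_jD_{ij}^k>Ly_j^2$, then $y_jD_{ij}^k=m_j(D_{ij}^k)\le NA_{kj}$. So (4) gives

$$y_j\Big(\sum_i(D_{ij}^k)^2\Big)^{1/2}\le NA_{kj}+\sqrt{Ly_j^2NA_{kj}}.$$

On the preceding block, which has length $s_k/2$, we have

$$D_{ij}^k\le\partial_jf_i(x(s))\le r_{ij}+|\partial_jf_i(x(s))-r_{ij}|.$$

By (4), $m_j(a+b)\le4m_j(a)+4m_j(b)$. Integrating over that block and summing over $k$ yields $Y_j\le8(E_j+\mu_j)$.

By Cauchy–Schwarz and $\sum_ks_k\le1$, the terms $k\ge2$ of (13) total at most

$$\frac{100\Lambda^2}P\Big(Y_j+\sqrt{\frac{Ly_j^2Y_j}N}\Big)\le\frac{c_0\eta\theta}{16}Y_j+\frac{C\Lambda^4Ly_j^2}{\eta\theta NP^2}.\tag{14}$$

Here we used the arithmetic–geometric mean inequality and $\eta\theta P=\eta\sqrt P\ge\sqrt{C_1}\Lambda^2$. The first term on the right is at most $\frac12c_0\eta\theta(E_j+\mu_j)$.

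*Step 4: combining the bounds.* Add (9) and (10), and use (11)–(14). All terms in $Q_j$, $E_j$ and $\mu_j$ are absorbed. Since $\theta=P^{-1/2}$, the output $\hat x$ satisfies

$$(1+\theta)\big(\alpha\,\mathrm{OPT}-\mathbb EF(\hat x)\big)\le\frac\epsilon2+\frac{C\Lambda^4LR^2}{\eta NP^{3/2}}\le\epsilon.$$

Each interval uses four group gradients, and each block uses $N$ more. The total is at most $5\Lambda NP$. Each group gradient costs $O(\Delta)$ rounds and at most $2n/N$ local gradients. Uniform sampling gives every node the same expected load.

If $N<n$, then $N\ge\kappa$ and $(\kappa/(\eta N))^{2/3}\le\eta^{-2}$. In all cases, therefore, $P=\tilde O(\eta^{-2}+(\kappa/(\eta n))^{2/3})$. The stated gradient count follows, and the round count follows from $N\le\min\{n,2\kappa\}$. ∎

### A.8 Proof of Theorem 3

*Proof.* Take $\tau=2(\bar r+Ly)$, where we may assume $\bar r_j\le G$ for every $j$. Each sampled function is independent of the current iterate and has mean $F$.

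Lemma 4 therefore gives (10) with $\theta=1$ and $\mu_j=\mathbb E\,m_j(\partial_jf(y))\ge0$. Inequality (11) uses only $\tau\ge Ly$, so it also applies. There are no path rounds, and Lemma 5 yields

$$\alpha\,\mathrm{OPT}-\mathbb EF(\hat x)\le\frac\epsilon2+\frac{C\Lambda^4\langle\tau,y\rangle}{\eta T}.$$

Since $\langle\tau,y\rangle\le2(B_*+LR^2)$, the choice of $T$ completes the proof. ∎

### A.9 Proof of Proposition 1

*Proof.* Let $\mathcal X=[0,2R]^{10}$ and $\mathcal C=\{x\ge0:\sum_jx_j\le R\}$. Choose a coordinate $J$ uniformly. Every component or sample will be either zero or $\chi(x_J)$, for a concave nondecreasing $\chi$ with $\chi(0)=0$. Let $\pi$ be the fraction of nonzero components, or the probability of a nonzero sample. We use three instances.

1. *Exact gradients.* One uniformly chosen node is nonzero. Here $\pi=1/n$ and $\chi(t)=5n\epsilon t/R$.
2. *Samples, with $LR^2\ge10\epsilon$.* Take $\pi=10\epsilon/(LR^2)$. Let $\chi(t)=L(Rt-t^2/2)$ for $t\le R$, and let $\chi$ be constant afterwards. All sample gradients vanish at the maximizer.
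3. *Samples, with $B_*\ge10\epsilon$.* Take $\pi=5\epsilon/B_*$ and $\chi(t)=B_*t/R$.

In each case $x^*=Re_J$, Assumption 3 holds with $\eta=1$, and $\mathrm{OPT}=\pi\chi(R)=5\epsilon$. Also $\chi(t)\le2t\chi(R)/R$. Hence any point of $\mathcal C$ chosen independently of $J$ has expected value at most $\mathrm{OPT}/5$.

An algorithm that makes at most $1/(5\pi)$ queries or draws meets a nonzero function with probability at most $1/5$. Otherwise it returns the point that it would return on the all-zero transcript, and that point is independent of $J$. Its expected value is therefore at most

$$\tfrac25\mathrm{OPT}=2\epsilon<\alpha\,\mathrm{OPT}-\epsilon.$$

The first instance gives the bound $n/5$. If $LR^2+B_*\ge20\epsilon$, use the second or third instance according to whether $LR^2$ or $B_*$ is larger. ∎
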